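\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbf{E}}

\title{LDGM-LDPC Cascades Achieve BISOM Capacity Under Iterative Decoding With Linear Wire Length on Every Bounded-Degree Expander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear codes with punctured bits are studied when the factor graph must be wired along a prescribed network, with one transmitted bit at each vertex. It is shown that every locally expanding sequence of bounded-degree networks carries codes that achieve the capacity of any binary-input symmetric-output memoryless (BISOM) channel under sum-product decoding. The bit-error probability vanishes, there are at most $18$ edges per transmitted bit, and the wire length per transmitted bit is bounded. The codes are cascades of LDGM and LDPC layers. Their graph does not depend on the channel, which only decides the type of each layer. For vertex-transitive networks and noisy channels, local expansion is necessary at every positive rate and for every decoder. On some locally expanding networks, long spatially coupled chains of bounded degree cannot combine positive rate, vanishing error and bounded wire length per bit.
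\end{abstract}

\begin{IEEEkeywords}
Bounded complexity, iterative decoding, capacity-achieving codes, codes on graphs, wire length.
\end{IEEEkeywords}

\section{Introduction}

The cost of an iterative decoder is set by the graph on which it runs. Every round sends a message along every edge, and every edge has to be built as a wire. Khandekar and McEliece \cite{khan} asked how the cost grows as the gap $\epsilon$ between rate and capacity tends to zero. For low-density parity-check (LDPC) codes without punctured bits, the number of edges per bit is at least of order $\log(1/\epsilon)$ \cite{su}.

Punctured bits remove this obstacle. Pfister, Sason and Urbanke \cite{psu} achieved the capacity of the erasure channel with a bounded number of edges per bit. Hsu and Anastasopoulos \cite{hsu} did so on BISOM channels under maximum-likelihood decoding, by compounding a low-density generator-matrix (LDGM) code with an LDPC code; see also \cite{wain}. Raina and Spasojevi\'c \cite{raina} sought to remove the restrictions on the degrees and on the decoder. They gave a decoder-independent lower bound that stays finite under heavy puncturing, but a finite lower bound does not itself supply codes. Under iterative decoding, BISOM capacity is achieved with growing degrees by spatially coupled LDPC codes \cite{kru} and by uncoupled ones \cite{unc}. Pruned polar codes cost $O(\log\log(1/\epsilon))$ per bit \cite{wd}. Recently, Kasai \cite{kasai} proved that spatially coupled MacKay-Neal codes achieve capacity at fixed degrees.

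Each of these constructions chooses its own graph and counts every edge as one unit, however far apart its ends must be placed. When the network is prescribed, cut-set bounds limit the codes that it can carry \cite{forney,kashyap}. This leaves open the question of which networks allow capacity to be achieved with bounded complexity and iterative decoding.

This paper shows that local expansion is enough. On every locally expanding sequence of bounded-degree networks with $n$ vertices, the capacity of every BISOM channel is achieved, in the sense of bit-error probability, by sum-product decoding on a graph with at most $18n$ edges and total wire length $O(n)$ (Theorem~\ref{layout}). The constant depends on neither the channel nor the gap. For vertex-transitive networks there is no middle ground: without local expansion, wire length $O(n)$ permits no positive rate under any decoder (Theorem~\ref{converse}). Spatial coupling cannot give this result, since it already fails on suitable cubic networks (Proposition~\ref{coupling}).

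The proof uses a new family of capacity-achieving codes (Theorem~\ref{capacity}). Every channel is either good enough for a certain LDPC layer to be stable, or bad enough for the dual LDGM layer to be stable. A stable layer loses no information and replaces six bits by five, and the step is then repeated. The number of classes into which a layer splits its bits does not depend on $\epsilon$. This is what keeps the wires short.

Several ideas are borrowed. Shrinking cascades appear in \cite{luby}, the channel-dependent labelling of a fixed recursive graph in \cite{arikan}, and successively decoded classes in \cite{sps}. Decay of correlations for LDPC codes at low noise and LDGM codes at high noise is studied in \cite{km}. Lemma~\ref{girth} follows Kun's finite version \cite{kun} of a theorem of Gaboriau and Lyons \cite{gl}.

Section~\ref{prelims} fixes the model. The cascade is defined in Section~\ref{cascade} and analysed in Section~\ref{stability}. It is wired along a network in Section~\ref{wiring}, and lower bounds follow in Section~\ref{lower}. The two longer proofs are in the appendix.

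\section{Preliminaries}
\label{prelims}

Logarithms are to base two, and $h_2$ is the binary entropy function. The channel is $\m W$ and its capacity is $C$. The symbol $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

\subsection{Factor Graphs and Their Layouts}

Factor graphs are taken in normal form \cite{forney}. Each edge carries a bit. Each node requires either that its bits be equal or that they have even parity. There are $n$ half-edges, attached to distinct nodes, whose bits are transmitted. All other bits are punctured. The code is the projection of the solution space onto the transmitted bits. With ${\bf X_2}$ the vector of all edge bits, it has the LDGM-LDPC form $\{{\bf X_2}G:{\bf X_2}H^T={\bf 0}\}$.

The rate $R$ is the dimension of the code divided by $n$. The average error probability of the transmitted bits, for a uniformly chosen codeword, is $P_b$. To \emph{pin} an edge is to cut it and close both ends with parity nodes of degree one. This lowers the dimension by at most one.

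\begin{mydef}
A \emph{network} $\Gamma_n$ is a graph on $\{1,\dots,n\}$. A \emph{layout} of a factor graph places each node at a vertex of $\Gamma_n$, with the node of the $i$th transmitted bit at vertex $i$. Its \emph{length} is the sum, over the edges of the factor graph, of the distance in $\Gamma_n$ between the two ends.
\end{mydef}

Let $\partial S$ be the set of network edges that leave a vertex set $S$.

\begin{mydef}
A sequence $\Gamma_n$ is \emph{locally expanding} with constant $\theta>0$ if, for every $m$, only $o(n)$ vertices lie in a connected set $S$ with $|S|\le m$ and $|\partial S|<\theta|S|$.
\end{mydef}

Every expander family is locally expanding. So is every sequence with minimum degree at least three and girth tending to infinity, with $\theta=1$.

\subsection{Message Densities}

A message density is identified with a BISOM channel. The useless and perfect channels are written $\m 0$ and $\infty$. A density lies \emph{below} another if it is a degraded version of it. Equality and parity nodes combine densities by $\circledast$ and $\boxplus$, respectively.

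The following facts are standard \cite[Ch.~4]{mct}. Both operations are monotone and continuous, and monotone sequences of densities converge. The Bhattacharyya parameter $B\in[0,1]$ is linear under mixtures and increases under degradation. A density $\m a$ has error probability at most $B(\m a)$ and conditional entropy at least $B(\m a)^2$. Estimates like the next one are used in \cite{kru}.

\begin{lem}
\label{bhat}
Let $\m a'$ lie below $\m a$, and let $\delta=B(\m a')-B(\m a)$. Then
\begin{align*}
B(\m a'\circledast\m b)-B(\m a\circledast\m b)&=B(\m b)\,\delta,\\
B(\m a'\boxplus\m b)-B(\m a\boxplus\m b)&\le(1-B(\m b)^2)\,\delta .
\end{align*}
In particular, $B(\m a'\boxplus\m b)\le B(\m a')+B(\m b)$.
\end{lem}
\begin{proof}
The first line holds because $B$ is multiplicative under $\circledast$. For the second, let $D_{\m a}$ be the posterior mean of a uniform $\pm1$ input to $\m a$. Then $B(\m a)=\E\sqrt{1-D_{\m a}^2}$, and $D_{\m a\boxplus\m b}=D_{\m a}D_{\m b}$ with independent factors. For $|y|\le1$, the function
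\[
\varphi_y(x)=y^2\sqrt{1-x^2}-\sqrt{1-x^2y^2}
\]
has second derivative $y^2[(1-x^2y^2)^{-3/2}-(1-x^2)^{-3/2}]\le0$. Since $D_{\m a'}$ is a conditional expectation of $D_{\m a}$, Jensen's inequality gives $\E\varphi_y(D_{\m a'})\ge\E\varphi_y(D_{\m a})$. Average over $y=D_{\m b}$ and use $\E D_{\m b}^2\le1-B(\m b)^2$. The last claim is the case $\m a=\infty$.
\end{proof}

\section{A Cascade of LDGM and LDPC Layers}
\label{cascade}

Throughout, $s=10^4$. Fix a depth $J\ge1$, put $\epsilon=(5/6)^J$, and let $n$ be a multiple of $(6s)^J$.

The \emph{classes} are the vertices of an ordered tree of depth $J$ in which every inner vertex has $5s$ children. A class $c$ at depth $j$ consists of $N_c=n/(6s)^j$ edges, called its \emph{ports}. Each port ends in a \emph{port node} of its own. The ports of the root class $\emptyset$ are the transmitted half-edges. For $j<J$, the children of $c$ are formed as follows.
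\begin{enumerate}
\item The ports of $c$ are partitioned into pairs and, a second time, into triples. Each such \emph{group} has a node, which is joined to the port nodes of its members. The group node has one more edge, its \emph{output}.
\item The pairs are partitioned into \emph{blocks} of size $3s$, and the triples into blocks of size $2s$. There are $N_c/(6s)$ blocks of each kind.
\item Each block is ordered. The outputs of the $i$th members of the pair blocks are the ports of child $i$. Those of the $i$th members of the triple blocks are the ports of child $3s+i$.
\end{enumerate}
Port nodes at depth $J$ are parity nodes of degree one. They set the last $\epsilon n$ ports to zero.

Every inner class has one of two types. Let $x_p$ be the bit on a port $p$, and $z_g$ the output bit of a group $g$. In an \emph{LDPC class}, port nodes are equality nodes and group nodes are parity nodes, so that
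\begin{equation}
z_g=\textstyle\sum_{p\in g}x_p .
\end{equation}
In an \emph{LDGM class} the roles are exchanged, so that
\begin{equation}
\label{ldgm}
x_p=z_g+z_{g'},
\end{equation}
where $g$ and $g'$ are the pair and the triple containing $p$.

The \emph{skeleton} records the partitions but not the orderings. It is obtained by replacing the output edges of each block by a \emph{block node}, joined to the group nodes of the block and to the port nodes that receive their outputs. A sequence of skeletons is \emph{tree-like} if, for every $L$, only $o(n)$ nodes lie on cycles of length at most $L$. Such sequences exist; one is built in the proof of Theorem~\ref{layout}.

\begin{lem}
\label{count}
The cascade has $(18-17\epsilon)n$ edges, half-edges included, and node degrees at most four. For tree-like skeletons,
\[
R\ge1-\epsilon-\frac1{6n}\sum_{c\ \mathrm{LDGM}}N_c-o(1),
\]
uniformly over the choice of types.
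\end{lem}
\begin{proof}
There are $(5/6)^jn$ ports at depth $j$. Each accounts for three edges if $j<J$, and for one if $j=J$.

Regard the ports as unknowns. An LDPC class adds $5N_c/6$ unknowns and as many equations. An LDGM class adds $5N_c/6$ unknowns and $N_c$ equations. Depth $J$ adds $\epsilon n$ equations. This gives the stated bound for the solution space.

It remains to bound the kernel of the projection onto the transmitted bits. If the ports of an LDPC class vanish, so do its outputs. If the ports of an LDGM class vanish, its outputs are constant on each component of the graph formed by its port nodes and group nodes. By induction on the depth, the dimension of the kernel is at most the total number of these components. Each component contains a cycle, so their number is $o(n)$.
\end{proof}

For an inner class $c$, let $\circ$ and $\bullet$ be the operations of its port nodes and its group nodes. Let $\m u_c$ and $\m d_c$ be the densities that enter and leave a port node along its port. For $k\in\{2,3\}$, let $\m p_{c,k}$ be the density sent by a port node to its group of size $k$, and let $\m q_{c,k}$ be the density sent back. Let $\m a_{c,k}$ be the uniform mixture of $\m d_b$ over the children $b$ fed by groups of size $k$. One iteration of density evolution is
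\begin{equation}
\label{de}
\begin{aligned}
\m p_{c,k}&\leftarrow\m u_c\circ\m q_{c,5-k}, &
\m d_c&\leftarrow\m q_{c,2}\circ\m q_{c,3},\\
\m q_{c,k}&\leftarrow\m a_{c,k}\bullet\m p_{c,k}^{\bullet(k-1)},\quad &
\m u_b&\leftarrow\m p_{c,k}^{\bullet k},
\end{aligned}
\end{equation}
with $b$ as above. At all times $\m u_\emptyset=\m W$, and $\m d_c=\infty$ at depth $J$.

\begin{lem}
\label{typical}
For tree-like skeletons, the blocks can be ordered so that the following holds for every fixed $t$. For each kind of message in \eqref{de}, the empirical law of its class-labelled computation tree of depth $t$ converges to the law described by \eqref{de}.
\end{lem}
\begin{proof}
Order the blocks independently and uniformly. Within a cycle-free neighbourhood in the skeleton, a computation tree crosses each block at most once. The classes reached through outputs are therefore independent and uniform, and the rest of the tree is determined. This gives convergence in the mean. Reordering one block changes a bounded number of trees, so each count has variance $O(n)$. There are finitely many labelled trees for each $t$, and a diagonal argument completes the proof.
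\end{proof}

Such orderings are fixed from now on. They depend on neither the channel nor the types.

\section{Stability Condition and the Choice of Types}
\label{stability}

A density $\m u_c$ satisfies the \emph{stability condition} at $c$ if
\begin{equation}
\label{stab}
\begin{cases}
B(\m u_c)\le5/8, & c\text{ is an LDPC class},\\
1-B(\m u_c)^2\le5/8, & c\text{ is an LDGM class}.
\end{cases}
\end{equation}
By Lemma~\ref{bhat}, a perturbation then shrinks by a factor $5/8$ on crossing a port node from one group to the other. It branches in two only at every second group, and $2(5/8)^2<1$. The difficulty is that $\m u_c$ itself depends on $\m d_c$, through all the ancestors of $c$.

Let $\emptyset=c_0,\dots,c_j=c$ be the path from the root to $c$. The \emph{system} $\mathcal S_c$ consists of the updates \eqref{de} for the following unknowns: the densities $\m p,\m q,\m d$ of $c_0,\dots,c_{j-1}$, and the densities $\m u$ of $c_1,\dots,c_j$. Its \emph{main input} is $\m d_c$. Its \emph{side inputs} are the densities $\m d_b$, where $b$ is a sibling of some $c_i$. A side input is \emph{early} if $b$ precedes $c_i$, and \emph{late} otherwise.

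A \emph{solution} of $\mathcal S_c$ is a fixed point with early inputs $\infty$, late inputs $\m0$ and any main input. Iterating from the all-$\m0$ state, with these side inputs and main input $\m0$, gives a solution ${\bf x}_c$ that lies below all others. Let $\beta_c$ be the value of $B(\m u_c)$ in ${\bf x}_c$. It depends only on $\m W$ and the types of $c_0,\dots,c_{j-1}$, so the types can be chosen recursively.

\begin{mydef}
\label{rule}
An inner class $c$ is an LDPC class if $\beta_c\le5/8$, and an LDGM class otherwise.
\end{mydef}

The \emph{discrepancy} between two densities is the absolute difference of their values of $B$. The densities $\m u,\m p_2,\m p_3,\m q_2,\m q_3,\m d$ of a class at depth $i$ are given the respective \emph{weights}
\[
100^i\times(2,\ 74,\ 54,\ 80,\ 112,\ 200).
\]
Put $\rho=0.99$.

\begin{lem}
\label{contract}
Consider two assignments to the unknowns and inputs of $\mathcal S_c$, one below the other. Let one of them satisfy \eqref{stab} at $c_0,\dots,c_{j-1}$. Let their discrepancy be at most $\eta$ at each side input, and at most $\eta$ times the weight at the main input and at each unknown. Then, after one iteration, the discrepancy at each unknown is at most $\rho\eta$ times its weight.
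\end{lem}
\begin{proof}
Consider the updates at $c_i$, and measure discrepancies in units of $100^i\eta$. The child $c_{i+1}$ has a share of at most $1/(2s)$ in each mixture $\m a$. The discrepancy of $\m a$ is thus at most $1+200\cdot100/(2s)=2$.

Change the arguments of each operation in \eqref{de} one at a time, and apply Lemma~\ref{bhat}. In $\m u\circ\m q$, change $\m q$ while $\m u$ has the value that satisfies \eqref{stab}. The new discrepancies are at most
\begin{align*}
\m p_2&:\ 2+\tfrac58\cdot112=72, & \m p_3&:\ 2+\tfrac58\cdot80=52,\\
\m q_2&:\ 2+74=76, & \m q_3&:\ 2+2\cdot54=110,\\
\m d&:\ 80+112=192, & \m u_{c_{i+1}}&:\ \max(148,162).
\end{align*}
In the same units the weights are $74,54,80,112,200,200$. Each ratio is at most $0.99$.
\end{proof}

\begin{lem}
\label{tame}
With the types of Definition~\ref{rule}, every solution of $\mathcal S_c$ satisfies \eqref{stab} at $c_0,\dots,c_{j-1}$, and
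\begin{equation}
\label{window}
\beta_c-0.01\le B(\m u_c)\le\beta_c .
\end{equation}
\end{lem}
\begin{proof}
The proof is by induction on $j$, and the root is trivial. A solution of $\mathcal S_c$ restricts to a solution of $\mathcal S_{c_i}$ for each $i<j$. Hence \eqref{window} holds at $c_i$. This gives \eqref{stab} at $c_i$, because $1-0.615^2<5/8$.

Now compare the solution with ${\bf x}_c$, which lies below it and has the same side inputs. Let $\eta$ be the largest ratio of discrepancy to weight over the unknowns and the main input. Both assignments are fixed points. If $\eta>0$, Lemma~\ref{contract} therefore shows that it is attained at the main input. Thus $\eta\le1/(200\cdot100^j)$, and the discrepancy at $\m u_c$ is at most $2\cdot100^j\eta\le0.01$.
\end{proof}

\begin{thm}
\label{capacity}
There is an absolute constant $A$ with the following property. Fix $J$ and a tree-like sequence of skeletons, ordered as in Lemma~\ref{typical}. For every BISOM channel, the cascade with the types of Definition~\ref{rule} has rate
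\[
R\ge C-\epsilon-o(1),\qquad \epsilon=(5/6)^J.
\]
After any fixed number $t$ of sum-product iterations,
\[
P_b\le\rho^{\,t-A\epsilon^{-60}}+o(1).
\]
Both $o(1)$ terms are uniform over the channel.
\end{thm}

The proof is given in the appendix.

\section{Wiring the Cascade Along a Given Network}
\label{wiring}

A class at depth $j$ has density $(6s)^{-j}$. In an expanding network its ports find partners at average distance $O(j+1)$, and $\sum_j(j+1)(5/6)^j$ is finite. Nearby partners, however, tend to close short cycles. The next lemma supplies routes along which this does not happen.

\begin{lem}
\label{girth}
Let $\Gamma_n$ be locally expanding with constant $\theta$ and degrees at most $\Delta$. For every $r$ there are $\ell=\ell(\Delta,\theta,r)$ and maps $f_1,\dots,f_r$ on the vertices, each moving every vertex by distance at most $\ell$, with the following property. Let $F$ be the multigraph with an edge of colour $i$ from $v$ to $f_i(v)$, for all $v$ and $i$. For every $L$, only $o(n)$ vertices lie on undirected cycles of $F$ of length at most $L$. Loops and double edges count as cycles.
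\end{lem}
\begin{proof}
Let $\Lambda$ be the Laplacian of $\Gamma_n$, and let $P=I-\Lambda/(2\Delta)$. This matrix is stochastic, symmetric and positive semidefinite. Put $\alpha=1-\theta^2/(4\Delta^2)$, and choose $\ell$ with $4r\alpha^\ell\le1/3$.

Fix $L$. Call $v$ \emph{good} if $|\partial S|\ge\theta|S|$ for all subsets $S$ of the ball of radius $L\ell$ about $v$. All but $o(n)$ vertices are good. Cheeger's inequality \cite[Ch.~6]{lp} gives $\langle x,\Lambda x\rangle\ge\theta^2\|x\|^2/(2\Delta)$ for every $x$ supported on such a ball. Hence $P^{k\ell}(v,v)\le\alpha^{k\ell}$ for good $v$ and $k\le L$.

Choose the $f_i(v)$ independently with law $P^\ell(v,\cdot)$. A \emph{bad event} $Q$ is the presence of a specified cycle on $k\le L$ good vertices, with specified colours and directions. Put $y_Q=2^k\Pr(Q)$. By the symmetry of $P$, for each good $v$,
\[
\sum_{Q\ni v}y_Q\le\sum_{k=1}^{L}(4r)^kP^{k\ell}(v,v)\le\frac12 .
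\]
The event $Q$ is independent of the family of events that share no vertex with it. The product of $1-y_{Q'}$ over the remaining events is at least $2^{-k}$. Thus $\Pr(Q)\le y_Q\prod(1-y_{Q'})$, which is the hypothesis of the Lov\'asz local lemma \cite[Ch.~5]{as}. So some choice avoids all bad events.

For this choice, every cycle of length at most $L$ lies within distance $L\ell$ of a vertex that is not good. Letting $L$ grow slowly with $n$ completes the proof.
\end{proof}

\begin{thm}
\label{layout}
Let $\Gamma_n$ be locally expanding with constant $\theta$ and degrees at most $\Delta$. There are $K=K(\Delta,\theta)$ and graphs $\mathcal G_n$ such that:
\begin{enumerate}
\item $\mathcal G_n$ has at most $18n$ edges, node degrees at most four, and a layout on $\Gamma_n$ of length at most $Kn$.
\item For every BISOM channel, the nodes of $\mathcal G_n$ can be declared equality or parity nodes so that $R\to C$ and, under sum-product decoding, $P_b\to0$.
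\end{enumerate}
For each fixed $\epsilon=(5/6)^J$, there are also graphs that satisfy item 1, with the same $K$, and both bounds of Theorem~\ref{capacity}.
\end{thm}

The proof is given in the appendix.

\section{Lower Bounds on the Wire Length}
\label{lower}

In this section $C<1$, and the factor graph and the decoder are arbitrary. The channel is a degraded version of the erasure channel whose erasure probability $\kappa>0$ is twice the error probability of $\m W$ \cite[Ch.~4]{mct}. The next lemma is a form of the cut-set bound \cite{forney}.

\begin{lem}
\label{cut}
Let the nodes of a factor graph be partitioned into cells. Suppose that at most $\zeta n$ edges join different cells, and that at most $\zeta n$ transmitted bits lie in cells with more than $m$ transmitted bits. Then $h_2(P_b)\ge\kappa^m(R-3\zeta)$.
\end{lem}
\begin{proof}
Let the projection of the code onto a cell have dimension $k$, and let $w$ edges leave the cell. A solution that vanishes on these edges remains a solution when it is set to zero outside the cell. So the codewords supported in the cell form a space of dimension at least $k-w$.

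Summed over the cells with at most $m$ transmitted bits, these dimensions total at least $(R-3\zeta)n$. Each such cell is erased completely with probability at least $\kappa^m$. Hence $H({\bf X}|{\bf Y})\ge\kappa^m(R-3\zeta)n$ for the codeword ${\bf X}$ and the output ${\bf Y}$. Fano's inequality gives $H({\bf X}|{\bf Y})\le nh_2(P_b)$.
\end{proof}

\begin{thm}
\label{converse}
Let $\Gamma_n$ be vertex-transitive with bounded degree, and let $0<C<1$. For factor graphs with layouts of length $O(n)$, the following are equivalent.
\begin{enumerate}
\item $\Gamma_n$ is locally expanding.
\item $R\to C$ and $P_b\to0$ are possible with $O(n)$ edges and sum-product decoding.
\item $\liminf R>0$ and $P_b\to0$ are possible with some decoder.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{layout} shows that 1 implies 2, and clearly 2 implies 3. Suppose that 1 fails, and consider layouts of length at most $Kn$ with $R\ge R_0>0$. Put $\theta=R_0/(12K)$. For some $m$, infinitely many $\Gamma_n$ contain a set $S$ with $|S|\le m$ and $|\partial S|<\theta|S|$.

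Take the images of $S$ under independent uniform automorphisms, and assign each vertex to the first image that contains it. An image contains a given vertex with probability $|S|/n$. It contains exactly one end of a given edge with probability at most $2|\partial S|/n$. So each network edge is cut with probability at most $2\theta$.

For some outcome, at most $2\theta Kn=R_0n/6$ edges of the factor graph join different cells. Lemma~\ref{cut} gives $h_2(P_b)\ge\kappa^mR_0/2$ for infinitely many $n$. Hence 3 fails.
\end{proof}

Call a sequence of factor graphs \emph{separable} if deleting $o(n)$ edges leaves components whose largest number of transmitted bits is $o(n)$. A spatially coupled chain of bounded degree, with $O(n)$ nodes, length $L$ and coupling width $w$, is separable when $L/w\to\infty$. It suffices to cut it at about $\sqrt{L/w}$ equally spaced positions. This is the limit in which the rate loss due to termination vanishes.

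\begin{prop}
\label{coupling}
There is a locally expanding sequence of cubic networks on which no separable sequence of factor graphs has layouts of length $O(n)$, $\liminf R>0$ and $P_b\to0$.
\end{prop}
\begin{proof}
Fix $\beta\in(0,1/2)$. In a random cubic graph, the expected number of $k$-sets, $k\le n/2$, that span at least $(1+\beta)k$ edges is at most $(O(1)(k/n)^\beta)^k$. So for some $\delta=\delta(\beta)>0$, with high probability no set of size at most $\delta n$ does so. The girth exceeds any fixed value with probability bounded away from zero \cite{boll}. A diagonal argument gives networks of growing girth with this sparsity for every $\beta$. For large $n$, every nonempty set $S$ with $|S|\le\delta n$ then spans at most $(1+2\beta)(|S|-1)$ edges.

Take a separable sequence with layouts of length at most $Kn$. Delete the $o(n)$ edges, and route the others along shortest paths. Only $O(K/\delta)$ components touch more than $\delta n$ vertices. They hold $o(n)$ transmitted bits, and each is made a cell.

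For any other component, consider the subgraph of $\Gamma_n$ that it touches. By Edmonds' theorem \cite{edmonds}, a nonnegative edge vector whose sum inside every nonempty $S$ is at most $|S|-1$ is a convex combination of forests. So there is a random forest in this subgraph that contains each edge with probability $1/(1+2\beta)$. Root its trees, and remove the edges whose depth lies in a uniformly chosen residue class modulo $\lceil1/\beta\rceil$. The remaining pieces have at most $m(\beta)$ vertices, and each edge is missing with probability at most $3\beta$. Divide the component into cells according to these pieces.

For some outcome, Lemma~\ref{cut} applies with $\zeta=3\beta K+o(1)$. For small $\beta$ it keeps $P_b$ away from zero.
\end{proof}

\section{Conclusion}

Cascades of LDGM and LDPC layers achieve the capacity of every BISOM channel under sum-product decoding, on a graph that does not depend on the channel and has at most $18$ edges per transmitted bit. They can be wired with bounded length per bit along every locally expanding sequence of bounded-degree networks. A vertex-transitive sequence of bounded-degree networks that supports any positive rate on a noisy channel at such a cost therefore supports capacity with iterative decoding.

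\section{Discussion}

The constants have not been optimized, and the codes are not proposed for practical lengths. The bound on the length controls the average number of wires on a link, not the maximum. The work per bit and iteration is bounded, while the number of iterations is polynomial in $1/\epsilon$. Nothing is claimed about block errors or linear-time encoding. Finally, the cascade has many edge types. The results do not decide whether the two-layer ensemble of \cite{raina} can achieve capacity with bounded complexity under iterative decoding.

\appendix

\subsection{Proof of Theorem \ref{capacity}}
\begin{proof}
\emph{Error probability.} Run \eqref{de} for the whole cascade from the all-$\m0$ state. Call a class $c$ \emph{settled at} $T$ if $B(\m d_c(t))\le\rho^{t-T}$ for all $t\ge0$. The classes at depth $J$ are settled at $0$.

List the classes in post-order, so that subtrees are taken from left to right and each class follows its descendants. Suppose that all classes before an inner class $c$ are settled at an integer $T\ge0$. These include the children of $c$ and the classes of the early inputs of $\mathcal S_c$. It will be shown that $c$ is settled at $T+O(J)$.

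If $c$ is an LDGM class, then $B(\m q_{c,k}(t+1))\le B(\m a_{c,k}(t))\le\rho^{t-T}$. Hence $B(\m d_c(t+2))\le2\rho^{t-T}$, as required.

Let $c$ be an LDPC class. Run $\mathcal S_c$ from the all-$\m0$ state, with early inputs $\m d_b(t)$ and all other inputs $\m0$. By monotonicity, this run stays below ${\bf x}_c$ and below the run of the whole cascade. Its discrepancy from ${\bf x}_c$ at time $t$ is at most $\rho^{t-T}$ times the weight. This is trivial for $t\le T$, and follows inductively from Lemmas~\ref{contract} and~\ref{tame} afterwards. In the whole cascade, therefore,
\[
B(\m u_c(t))\le\beta_c+2\cdot100^J\rho^{t-T}\le9/14
\]
for all $t\ge T'$, where $T'=T+O(J)$. For such $t$,
\begin{align*}
B(\m p_{c,k}(t+1))&\le\tfrac9{14}B(\m q_{c,5-k}(t)),\\
B(\m q_{c,k}(t+1))&\le\rho^{t-T'}+(k-1)B(\m p_{c,k}(t)).
\end{align*}
Note that $\frac9{14}\cdot112=72$ and $\frac9{14}\cdot80<52$. The arithmetic of Lemma~\ref{contract} then shows, by induction on $t\ge T'$, that the parameters of $\m p_{c,2},\m p_{c,3},\m q_{c,2},\m q_{c,3}$ are at most $(74,54,80,112)\rho^{t-T'}$. Thus $B(\m d_c(t+1))\le80\rho^{t-T'}$, and $c$ is settled at $T+O(J)$.

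There are at most $2(5s)^J$ classes, and $5s<(6/5)^{60}$. So the root is settled at $A\epsilon^{-60}$ for an absolute constant $A$. Lemma~\ref{typical} gives the bound on $P_b$. The error term is uniform over the channel, because the convergence in that lemma concerns only the labelled trees.

\emph{Rate.} By Lemma~\ref{count}, it suffices to prove
\begin{equation}
\label{budget}
\frac1{6n}\sum_{c\ \mathrm{LDGM}}N_c\le1-C .
\end{equation}
The left side does not depend on $n$.

Begin with $n$ unconstrained transmitted bits. Add the nodes and outputs of the classes in pre-order, so that each class precedes its descendants. At each stage let $h$ be the conditional entropy of a uniformly chosen solution, punctured bits included, given the channel output ${\bf Y}$. Initially $h=n(1-C)$. By channel symmetry, imposing a linear equation $\phi=0$ has the same effect on conditional entropies as revealing $\phi$. It therefore lowers $h$ by $H(\phi|{\bf Y})$.

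An LDPC class leaves $h$ unchanged, since its outputs are functions of its ports. A class at depth $J$ does not increase $h$. For an LDGM class $c$, first add the outputs as free bits. This raises $h$ by $5N_c/6$. Then impose the equations \eqref{ldgm} one at a time. The equation at $p$ lowers $h$ by at least $H_p$, the conditional entropy of $x_p+z_g+z_{g'}$ given ${\bf Y}$ when all the other equations of $c$ are imposed.

To bound $H_p$ from below, fix $t$ and consider the depth-$t$ computation tree of the message from the pair $g$ to $p$. Reveal the ports of the classes that give early inputs to $\mathcal S_c$. Reveal also every edge that joins the tree to the rest of the graph, other than its root edge, and all bits outside the tree. For all but $o(n)$ ports $p$ the neighbourhood is cycle-free. In that case $x_p$ and $z_{g'}$ are revealed, and the posterior of $z_g$ is the sum-product message with a known boundary.

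Let $c'$ be the first child of $c$. The ports of the classes not yet added are free, and send $\m0$. By Lemma~\ref{typical}, the average density of the above message tends to $\m q_{c,2}(t)$ in the run of $\mathcal S_{c'}$ from the all-$\infty$ state, with early inputs $\infty$ and all other inputs $\m0$.

This run stays above ${\bf x}_{c'}$. In ${\bf x}_{c'}$ one has $\m q_{c,2}=\m0$. Indeed, $\m a_{c,k}=\m0$ and $\m u_c\boxplus\m0=\m0$, so the densities $\m p_{c,k}$ and $\m q_{c,k}$ never leave $\m0$ in the iteration that defines ${\bf x}_{c'}$. Lemmas~\ref{contract} and~\ref{tame} now give
\[
B(\m q_{c,2}(t))\ge1-80\cdot100^J\rho^t .
\]
Letting $n\to\infty$ and then $t\to\infty$ shows that $\sum_pH_p\ge N_c-o(n)$.

Each LDGM class thus lowers $h$ by at least $N_c/6-o(n)$ in total. Since $h\ge0$ at the end, \eqref{budget} follows.
\end{proof}

\subsection{Proof of Theorem \ref{layout}}
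\begin{proof}
Fix $J$. Fewer than $(6s)^J$ transmitted bits are set to zero, so that the number of remaining ones is a multiple of $(6s)^J$.

Apply Lemma~\ref{girth} with $r=3s+5$. Under each $f_i$, a vertex has at most $D=(\Delta+1)^\ell$ preimages. Edges of $F$ of colours $1$ and $2$ are called \emph{roads}, and the others \emph{ramps}. Call a vertex \emph{$b$-regular} if at least $2^b$ vertices lie within road distance $b$ of it. If two words of length $b$ in $f_1,f_2$ take a vertex to the same place, there is a cycle of length at most $2b$ nearby. So for each fixed $b$, all but $o(n)$ vertices are $b$-regular.

\emph{Grouping.} The skeleton is built and placed by repeating one step. The step is given $N$ placed nodes, at most $\mu$ at any vertex, a size $k\le3s$ that divides $N$, and a ramp colour $i$. It partitions the nodes into sets of size $k$, and gives each set a new node.

Let $\delta_n$ tend to zero slowly. Suppose that $x\ge\delta_nn$ nodes remain, and put
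\[
b=\lceil\log(2k\mu n/x)\rceil .
\]
These nodes occupy at least $x/\mu$ positions. For large $n$, at least $x/(2\mu)$ of the positions $v$ have a $b$-regular image $f_i(v)$. The road balls of radius $b$ about these images, one for each position, have total size at least $kn$. So $k$ of them share a vertex.

Choose one remaining node at each of the corresponding \emph{distinct} positions $v_1,\dots,v_k$, and let these nodes form a set. Place the new node at $f_i(v_1)$. Route the edge from each member along the ramp of colour $i$ at its position, and then along at most $2b$ roads.

When fewer than $\delta_nn$ nodes remain, partition them arbitrarily and leave their edges \emph{unrouted}. Each new node is again placed at the image of one of its members.

At most $D\mu$ new nodes lie at any vertex. Since $N!\ge(N/e)^N$, the number of edges of $F$ on the routes is at most
\begin{equation}
\label{cost}
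\sum_{x=1}^N\Bigl(3+2\log\frac{2k\mu n}{x}\Bigr)
\le N\Bigl(3+2\log\frac{2ek\mu n}{N}\Bigr).
\end{equation}

\emph{The skeleton and its length.} The port nodes of the root start at their own vertices. For each inner class, the step is used with colour $3$ to form the pairs, and with colour $4$ to form the triples. It is used with colour $5$ to form the pair blocks and, separately, the triple blocks. If a block node lies at $v$, its $i$th receiving port node is placed at $f_{5+i}(v)$ and joined to it by that ramp.

For a class at depth $j$ one may take $\mu=D^{3j+1}$. By \eqref{cost}, its routes have total length $O((j+1)N_c)$ in $\Gamma_n$, with a constant that depends only on $\Delta$ and $\theta$. The routed edges therefore have total length
\[
O(n)\sum_{j\ge0}(j+1)(5/6)^j\le Kn,
\]
where $K$ does not depend on $J$.

\emph{The skeleton is tree-like.} Every route contains exactly one ramp. Two routed edges at the same skeleton node use different ramps. Either the colours differ, or the edges come from two members of one set, and these have distinct positions.

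Consider a cycle of routed edges. Its routes form a closed walk in $F$. Suppose that the edges of this walk form a tree. Contracting the roads of this tree gives a closed walk of positive length in a tree of ramps. Such a walk uses some edge twice in succession, which has just been excluded. So the routes of the cycle contain a cycle of $F$.

Now fix $L$ and $\delta>0$. All but $O_J(\delta n)$ skeleton edges have routes with at most some number $L'=L'(\delta,J)$ of edges of $F$. A cycle of at most $L$ such skeleton edges lies within bounded distance of a cycle of $F$ of length at most $LL'$. For fixed $J$, each vertex holds a bounded number of nodes. So these cycles contain $o(n)$ nodes in all. The skeleton has bounded degree, so the other cycles of length at most $L$ contain $O_{J,L}(\delta n)$ nodes. As $\delta$ is arbitrary, the skeletons are tree-like.

\emph{The codes.} Order the blocks as in Lemma~\ref{typical}. An output edge of the factor graph follows the two skeleton edges that meet at its block node. Pin each of the $o(n)$ edges that would use an unrouted skeleton edge, and place the closing nodes at the ends of that edge. The layout now has length at most $Kn$. By Lemma~\ref{count}, the graph has at most $18n$ edges for large $n$.

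Pinning lowers the rate by $o(1)$, and it changes only $o(n)$ computation trees of any fixed depth. So both bounds of Theorem~\ref{capacity} still hold, uniformly over the channel. This proves the last claim of the theorem.

Finally, let $J$ grow slowly enough with $n$, and use $\lceil A\epsilon^{-60}\rceil+J$ iterations. Then $P_b\to0$ and $\liminf R\ge C$ for every channel. Fano's inequality gives $\limsup R\le C$.
\end{proof}

\end{document}
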